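# ONE ANGLE BOUNDS THE CHANCE THAT A RANDOM SOFTMAX LAYER CAN SPECIFY ITS TOP TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model computes $N$ logits from a $d$-dimensional embedding through an output projection matrix. Basri and Jacobs give an approximate lower bound on the probability that a Gaussian matrix can make $m$ given tokens the most likely ones, with prescribed probabilities. Their derivation uses inverse Wishart moments and unquantified approximations. We give a short, rigorous proof that reduces the problem to one angle in the plane. It yields the bound $\Phi^{N-m}\big(\sqrt{d-m}\,\arctan(1/\sqrt m)\big)$ for all $m<d<N$. This implies their formula with no error when $3m^2\ge d$, and with additive error $O(\log^2N/d)$ otherwise. An example shows that an error term cannot always be avoided.

## 1 Introduction

The last layer of a transformer confines its logits to a subspace of dimension $d$, far below the vocabulary size $N$. This is the *softmax bottleneck*. The main theorem of Basri and Jacobs [1] says that it leaves the most likely tokens largely unconstrained: even a random output projection matrix (OPM) can usually give $m$ chosen tokens any positive probabilities whose sum is close enough to 1.

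Their argument computes the mean and variance of an inverse Wishart matrix, treats two dependent factors as independent, fits a Gaussian to their product, and treats the remaining logits as independent. The conclusion is stated with the sign $\gtrsim$ and checked by simulation. This leaves two questions. Is the matrix calculation needed? And in what precise sense does the bound hold?

We show that it is not needed. After a rotation, each remaining logit is a fixed multiple of the tangent of an angle with density proportional to $\cos^{d-m}\theta$. That angle is more concentrated than a Gaussian of variance $1/(d-m)$. Jensen's inequality then passes from one logit to all of them.

Our contribution is this proof, which covers all four random-matrix statements of [1] (Propositions 1 and 2 and their corollaries). For completeness we also treat their secondary result on the minimal embedding dimension. There we reproduce a known short argument and claim no further simplification.

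## 2 Prior Work

[2] identified the softmax bottleneck, and [1] posed the top-$m$ probability question studied here. We keep two ideas from [1]: choosing the embedding in the span of the selected rows, and adding a large constant to the target logits. We assume none of its lemmas, and we know of no other proof of its random-matrix bound.

The same embedding appears in compressed sensing as the least-squares certificate of [3]. Gaussian analyses such as [4, 5] condition on the selected vectors, control the certificate's norm with a chi-square tail estimate, and take a union bound. This is the closest rigorous approach. It needs a cutoff for the norm and gives bounds of a different form. Our proof of Proposition 1 needs no cutoff, chi-square tail estimate or union bound.

The individual ingredients are classical. [6, proof of Theorem 7] uses the rotation step for $m=d$ to study Gaussian polytopes. Our angle is a transformed Student variable, and [7] gives closely related normal bounds for Student's distribution. It is also the latitude of a random point on a sphere, whose comparison with a Gaussian is familiar from concentration of measure. We prove what we need directly.

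For the best possible matrix, [8] determines the minimal dimension in an equivalent geometric problem. [9, 10] obtain the threshold $2m$ for retrieval and for softmax layers from cyclic polytopes and Radon's theorem. Section 5 follows their approach.

## 3 Preliminaries

Let $1\le m<d<N$, and write $n=N-m$ and $\nu=d-m$. The OPM $A$ is an $N\times d$ matrix with rows $\mathbf a_j^T$. An embedding $\mathbf x$ gives logits $y_j=\mathbf a_j^T\mathbf x$ and probabilities $p_j=e^{y_j}/\sum_i e^{y_i}$. As in [1], the selected tokens are fixed in advance and numbered $1,\dots,m$. Their rows form $A_m$ and their logits form $\mathbf y_m$. When $A_m$ has rank $m$, we write $A_m^+\mathbf y_m$ for the unique solution of $A_m\mathbf x=\mathbf y_m$ in the row space of $A_m$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Our bound and the bound of [1] are, respectively,

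$$B(t)=\Phi^{n}\big(\sqrt\nu\,\arctan t\big),\qquad B_0(t)=\Phi^{n}\Big(\frac t{\sqrt v}\Big),\quad\text{where } v=\frac{d(d-1)}{\nu(\nu-1)(\nu-3)}.$$

The variance formula for $v$ presupposes $\nu\ge4$, which we assume only when discussing $B_0$. For Gaussian $A$, the theorem of [1] makes two claims.

**(a)** The first $m$ logits can be made the largest with probability $\gtrsim B_0(\min_{i\le m}y_i/\|\mathbf y_m\|)$. Equal positive targets give the best value, $B_0(1/\sqrt m)$.

**(b)** One can also prescribe the ratios of $p_1,\dots,p_m$, keep the other logits at most $(1-\epsilon)\min_{i\le m}y_i$, and thereby keep their total probability at most $\delta$. This succeeds with probability $\gtrsim B_0((1-\epsilon)\min_{i\le m}y_i/\|\mathbf y_m\|)$, and with probability $\gtrsim B_0(1/\sqrt m)$ in the limit $\epsilon\to0$.

## 4 Random Matrices

Throughout this section $A$ has i.i.d. standard normal entries, so $A_m$ has rank $m$ almost surely. Sections 4.1 and 4.2 prove (a) and (b) as true inequalities with $B$ in place of $B_0$. Section 4.3 compares the two functions.

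### 4.1 Specifying the top-$m$ logits

We first bound the chance that all remaining logits fall below a given threshold.

**Proposition 1.** *Fix $\mathbf y_m\ne0$ and $t\ge0$, and let $\mathbf x=A_m^+\mathbf y_m$. Then*

$$P\big(y_{m+1},\dots,y_N<t\|\mathbf y_m\|\big)\ \ge\ B(t).$$

**Corollary 1.** *For positive targets, this embedding makes the first $m$ logits the largest with probability at least $B(\min_{i\le m}y_i/\|\mathbf y_m\|)$. The bound is largest exactly when the targets are equal, and it is then $B(1/\sqrt m)$.*

*Proof.* By scaling, assume $\|\mathbf y_m\|=1$. Multiplying $A_m$ and $\mathbf y_m$ on the left by a fixed orthogonal matrix changes neither $\mathbf x$ nor the distribution of $A$. So assume $\mathbf y_m=(1,0,\dots,0)^T$.

Let $\mathbf h$ be the component of $\mathbf a_1$ orthogonal to $\mathbf a_2,\dots,\mathbf a_m$, and let $R=\|\mathbf h\|$. Then $\mathbf h$ lies in the row space and $A_m\mathbf h=R^2\mathbf y_m$, so $\mathbf x=\mathbf h/R^2$. Given $A_m$, the remaining logits are therefore independent $\mathcal N(0,R^{-2})$ variables. Let $Z$ be a standard normal independent of $R$, and let $\theta$ be the polar angle of the point $(R,Z)$. By Jensen's inequality,

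$$P(y_{m+1},\dots,y_N<t)=\mathbb E\,\Phi^n(tR)\ \ge\ \big(\mathbb E\,\Phi(tR)\big)^n=P(Z<tR)^n=P(\theta<\arctan t)^n. \tag{1}$$

Given $\mathbf a_2,\dots,\mathbf a_m$, the vector $\mathbf h$ is standard Gaussian in a space of dimension $\nu+1$. So $(R,Z)$ has density proportional to $r^\nu e^{-(r^2+z^2)/2}$ on $r>0$. In polar coordinates this shows that $\theta$ has density $f(\theta)\propto\cos^\nu\theta$ on $(-\pi/2,\pi/2)$.

Let $g$ be the density of $\mathcal N(0,1/\nu)$. The ratio $f/g$ is nonincreasing on $[0,\infty)$: its logarithmic derivative is $\nu(\theta-\tan\theta)\le0$ before $\pi/2$, and the ratio vanishes afterwards. Both densities have mass $1/2$ on each half-line. Hence $\int_0^\alpha(f-g)$ starts at 0, rises, and then falls to 0, so it is never negative. That is,

$$P(\theta<\alpha)\ge\Phi(\sqrt\nu\,\alpha)\qquad(\alpha\ge0).$$

Substituting in (1) proves the proposition. For the corollary take $t=\min_{i\le m}y_i/\|\mathbf y_m\|$. This is at most $1/\sqrt m$, with equality exactly for equal targets. $\square$

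### 4.2 Specifying the top-$m$ probabilities

Fix positive numbers $q_1,\dots,q_m$, with $q_m$ the smallest, and let $0<\delta<1$ and $0<\epsilon\le1$. Let $E_\epsilon$ be the event that some embedding has $y_1,\dots,y_m>0$ and satisfies

$$\frac{p_i}{p_m}=\frac{q_i}{q_m}\ \ (i\le m),\qquad \max_{j>m}y_j\le(1-\epsilon)\min_{i\le m}y_i,\qquad \sum_{j>m}p_j\le\delta. \tag{2}$$

**Proposition 2.** *Let $s\ge\epsilon^{-1}\log\frac N{m\delta}$ and $y_i=s+\log(q_i/q_m)$ for $i\le m$. Then $\mathbf x=A_m^+\mathbf y_m$ satisfies (2) with probability at least*

$$B\Big(\frac{(1-\epsilon)\min_{i\le m}y_i}{\|\mathbf y_m\|}\Big).$$

*For this embedding, the second condition in (2) implies the third.*

**Corollary 2.** *$P(E_\epsilon)\ge B\big((1-\epsilon)/\sqrt m\big)$, and so $\lim_{\epsilon\to0}P(E_\epsilon)\ge B(1/\sqrt m)$.*

*Proof.* The first condition holds by construction, and Proposition 1 bounds the probability of the second. Since $\min_{i\le m}y_i=s>0$, the second condition gives

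$$\sum_{j>m}p_j\le\frac{Ne^{(1-\epsilon)s}}{me^s}\le\delta.$$

For the corollary, let $s\to\infty$, so that $s/\|\mathbf y_m\|\to1/\sqrt m$. The limit in $\epsilon$ exists because $E_\epsilon$ grows as $\epsilon$ decreases. $\square$

### 4.3 Recovering the original formula

The arguments of $B_0$ in (a) and (b) never exceed $1/\sqrt m$. What remains is a comparison of two explicit functions.

**Proposition 3.** *Let $0\le t\le1/\sqrt m$. If $3m^2\ge d$, then $B(t)\ge B_0(t)$. In every case,*

$$B(t)\ge B_0(t)-\frac{9\log^2N}{d-m}.$$

*Proof.* Both $\frac{\nu-1}{d-1}$ and $\frac{\nu-3}d$ are at most $\frac\nu d$, and $\arctan t\ge t-t^3/3$. Thus

$$\frac t{\sqrt v}\le\sqrt\nu\,t\Big(1-\frac md\Big),\qquad \sqrt\nu\,\arctan t\ge\sqrt\nu\,t\Big(1-\frac1{3m}\Big),$$

which proves the first claim.

For the second, note that $n\Phi^{n-1}(1-\Phi)\le1$, since it is a binomial probability. The standard bound $1-\Phi(u)\ge\phi(u)/(1+u)$ then gives $(\Phi^n)'(u)\le1+u$ for $u\ge0$. With $z=\sqrt\nu\,t$, we obtain

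$$\Phi^n(z)-B(t)\le\frac{(1+z)z^3}{3\nu}.$$

Put $L=2\sqrt{\log N}\ge2$. For $z\le L$ the right side is at most $8\log^2N/\nu$, and $B_0(t)\le\Phi^n(z)$. For $z>L$, we use that case at $z=L$:

$$B(t)\ge B(L/\sqrt\nu)\ge\Phi^n(L)-\frac{8\log^2N}\nu\ge1-\frac{9\log^2N}\nu,$$

because $1-\Phi^n(L)\le ne^{-L^2/2}\le1/N\le\log^2N/\nu$. $\square$

Claims (a) and (b) formally allow a negative argument $t$, for example when $\epsilon>1$. Then $B_0(t)\le2^{-n}$, and they hold for a simpler reason. Choose a unit vector $\mathbf u\in\ker A_m$ depending only on $A_m$. With probability $2^{-n}$, all $\mathbf a_j^T\mathbf u$ with $j>m$ are negative. Adding a large multiple of $\mathbf u$ to $\mathbf x$ then puts those logits below any threshold without changing $\mathbf y_m$.

This completes the proof of (a) and (b). When $3m^2\ge d$, the sign $\gtrsim$ can be replaced by $\ge$ for every vocabulary size. Otherwise $d-m>2d/3$, and the additive error is $O(\log^2N/d)$. Appendix A shows that the claims with $B_0$ can fail by a constant when $N$ is exponential in $d$. The bounds with $B$ hold without restriction.

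## 5 Minimal embedding dimension

Let $d^*$ be the least dimension in which some OPM can rank each set of $m$ tokens strictly above the rest. [1] uses sign rank to show that $2m\le d^*\le2m+2$ for $N\ge3m+1$. The known sharp value [8, 9, 10] has a direct proof.

**Proposition 4.** *If $N\ge3m$, then $d^*=2m$.*

*Proof.* Take $\mathbf a_j=(j,j^2,\dots,j^{2m})^T$. For a set $S$ of $m$ tokens, let $\mathbf x$ list the nonconstant coefficients of the polynomial $-\prod_{i\in S}(u-i)^2$. Up to a common constant, $y_j=-\prod_{i\in S}(j-i)^2$, which is largest exactly on $S$.

Conversely, suppose $d<2m$. The first $2m+1$ rows are affinely dependent, so $\sum\lambda_i\mathbf a_i=0$ and $\sum\lambda_i=0$ for some $\lambda\ne0$. After a possible change of sign, at most $m$ coefficients are positive, and at most $2m$ are negative. Since $N\ge3m$, some set $S$ of $m$ tokens contains every index with $\lambda_i>0$ and none with $\lambda_i<0$. Ranking $S$ on top would give $\sum\lambda_iy_i>0$, but this sum is zero. $\square$

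## 6 Numerical example

We evaluate the formulas at the size of GPT-2, with $N=50257$, $d=768$ and equal target logits. For $m\ge16$, Proposition 3 shows that our bound is at least that of [1]. For $m\le15$, the argument of $\Phi$ in our bound exceeds $6.9$, so the bound exceeds $1-10^{-6}$.

The largest $m$ with $B_0(1/\sqrt m)\ge0.99$ is 26. For $B$ it is 28, where the value is about $0.991$. The simulation of the row-space embedding in [1, Appendix B] also reports $m=28$.

## 7 Conclusions

The random-matrix theorem of Basri and Jacobs follows from a rotation, Jensen's inequality, and a comparison of $\cos^{d-m}\theta$ with a Gaussian density. The resulting bound involves no approximation, and at the size of GPT-2 it certifies the value of $m$ that they found by simulation.

# Appendix

## A The original formula needs an error term

This example is not used in the proofs above. Take $m=1$ and $N=\lfloor e^{d/2}\rfloor$, and let $d\to\infty$. Here $1/v\ge d-6$, so

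$$1-B_0(1)\le N\,\frac{\phi(\sqrt{d-6})}{\sqrt{d-6}}\longrightarrow0.$$

We show that the probability that any embedding ranks token 1 first stays bounded away from 1.

Take a $d^{-2}$-net of the unit sphere with at most $(3d^2)^d$ points. For large $d$,

$$(N-1)\big(1-\Phi(\sqrt d-\tfrac12)\big)\ge e^{\sqrt d/3}.$$

So, outside an event of probability at most $(3d^2)^d\exp(-e^{\sqrt d/3})\to0$, every net point $\mathbf u$ has some $j\ge2$ with $\mathbf a_j^T\mathbf u\ge\sqrt d-\frac12$. Also, $\mathbb E\,e^{\|\mathbf a_j\|^2/4}=2^{d/2}$, so all rows have norm at most $d$ outside an event of probability at most $N2^{d/2}e^{-d^2/4}\to0$. With probability tending to 1, therefore, every unit vector $\mathbf x$ satisfies

$$\max_{j\ge2}\mathbf a_j^T\mathbf x\ge\sqrt d-\frac12-\frac1d>\sqrt d-1.$$

By the central limit theorem, $P(\|\mathbf a_1\|\le\sqrt d-1)\to\Phi(-\sqrt2)$. When both events occur, no embedding ranks token 1 first. The success probability thus has limit superior at most $\Phi(\sqrt2)<0.93$, although $B_0(1)\to1$.
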